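\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bsmat}{\left[\begin{smallmatrix}}
\newcommand{\esmat}{\end{smallmatrix}\right]}

\title{Inverse Eigenvalue Problems of Palindromic Systems of Any Degree:\\
A Solvability Criterion and a Sharp Generic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when $k$ prescribed eigenpairs belong to an $n\times n$ $\star$-(anti)-palindromic matrix polynomial of degree $d$ with nonsingular leading coefficient. For every degree and every Jordan structure, we parametrize all solutions and give a necessary and sufficient condition in terms of one parameter matrix, which ranges over an explicit linear space. For $d=2$ this removes the two spectral assumptions, the quadratic matrix equation and the auxiliary unknowns from a theorem of Cai and Qian. For distinct nonzero eigenvalues (different from $\pm1$ when $\star$ is the transpose) and generic eigenvectors, we decide the problem in closed form for all $n$, $d$ and $k\le dn$. Either some solution has a nonsingular leading coefficient and has the prescribed eigenvalues as simple eigenvalues, or the determinant of every solution vanishes identically.
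\end{abstract}

\section{Introduction}\label{sec:intro}

The objects of this paper are the matrix polynomials
\begin{equation}\label{pal}
P(\lambda)=\sum_{j=0}^d\lambda^jA_j,\qquad A_j=\epsilon A_{d-j}^{\star}\in\C^{n\times n},
\end{equation}
where $d\ge1$, $\epsilon=\pm1$, and $\star$ is the transpose $\top$ or the conjugate transpose $*$. Such a polynomial is called $\star$-palindromic if $\epsilon=1$ and $\star$-anti-palindromic if $\epsilon=-1$, so there are four classes. In each class the nonzero roots of $\det P$ are invariant under $\lambda\mapsto1/\lambda^{\star}$. These polynomials occur, for instance, in models of rail vibration and of surface acoustic wave filters; see \cite{MMMM,CQ} and their references.

The inverse eigenvalue problem asks for the coefficients when spectral data are given. We consider the version in which eigenvectors are prescribed along with eigenvalues.

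\medskip
{\em\textbf{IEP-P$(d,k)$}: Let $(X,T)\in\C^{n\times k}\times\C^{k\times k}$, where $T$ is nonsingular and the block column formed by $X,XT,\dots,XT^{d-1}$ has rank $k$. Find $P$ of the form \eqref{pal} with
\begin{equation}\label{iep}
\sum_{j=0}^dA_jXT^j=0.
\end{equation}}

Pairs $(X,T)$ as above are called \emph{admissible}; they have $k\le dn$. As in \cite{CQ}, a solution is \emph{regular} if $A_d$ is nonsingular. Equation \eqref{iep} is linear and homogeneous, so the difficulty lies in regularity.

The problem without prescribed eigenvectors is studied for $\top$-palindromic polynomials in \cite{BM,DDMP}. When all $dn$ eigenpairs are given, the tool is the theory of structured standard triples and spectral decompositions \cite{CX,AT,CQ,ZWM}. For partial data and $d=2$, Cai and Qian \cite[Theorem~3.4]{CQ} characterize regular solvability under two assumptions: $T$ is similar to $T^{-\star}$, and the other $2n-k$ eigenvalues of the solution avoid the spectrum of $T$. Their condition is the existence of three matrices $S_1$, $\Psi$, $\widehat T_2$ satisfying quadratic matrix equations and making a further matrix, built from all three, nonsingular. For $d=2$ and $\epsilon=1$, Zhao, Cheng, Liao and Li \cite{ZCLL} construct solutions with up to $(3n+1)/2$ prescribed eigenpairs. Rakshit and Khare \cite{RK} treat partial data in any degree for monic polynomials with linearly structured coefficients, where regularity is automatic.

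In section~\ref{sec:solve} we characterize regular solvability for all four classes, all degrees and all admissible pairs, with neither assumption of \cite{CQ} (Theorem~\ref{thm:main}). The criterion involves one matrix $B$ in an explicit linear space $\B$. It consists of $d$ rank inequalities, together with a parity condition for $\top$-anti-palindromic polynomials of even degree. For $d=2$ it follows that the problem of \cite{CQ} is solvable exactly when $\B$ contains a nonsingular matrix, apart from an explicit condition on the eigenvalues $\pm1$ in the $\top$-anti-palindromic class. For $d=2$ and nonderogatory $T$, we obtain a test with no unknown matrix left in it (Theorem~\ref{thm:quad}).

A second question is how many eigenpairs can be prescribed. The closest earlier result concerns real symmetric quadratics. Cai, Kuo, Lin and Xu \cite{CKLX} proved that, for almost all data with $n<k\le2n$, a regular solution exists if $k<n+(1+\sqrt{1+8n})/2$, and that all solutions have zero determinant otherwise. In section~\ref{sec:generic} we establish a dichotomy of this kind for the four palindromic classes and for every $n$ and $d$ (Theorem~\ref{thm:generic}). Only the eigenvectors are assumed generic. The eigenvalues are arbitrary distinct nonzero numbers, different from $\pm1$ if $\star=\top$, and they need not come in pairs. When they do come in pairs, the threshold is $k<(d+1)n^2/(2n-1)$ for odd $d$, and it lies at $n+\sqrt n+O(1)$ for $d=2$.

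Section~\ref{sec:pre} parametrizes the solutions and provides two completion lemmas. Sections~\ref{sec:solve} and \ref{sec:generic} contain the main results. Examples are given in section~\ref{sec:ex}, and section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\cA=\C[\lambda,\lambda^{-1}]$, let $\be_j$ be the $j$th unit vector, and let $x_+=\max(x,0)$. For a rational matrix $F$ put
\[
F^{\sharp}(\lambda)=F(1/\lambda^{\star})^{\star},\qquad \iota F=\epsilon\lambda^dF^{\sharp}.
\]
The symmetry in \eqref{pal} reads $\iota P=P$. Spaces defined by a symmetry involving $*$ are real vector spaces. Fix an admissible pair $(X,T)$, and set
\[
K_t=\{v\in\C^k \mid XT^bv=0\text{ for }0\le b<t\},\qquad r_t=\dim K_t-\dim K_{t+1}.
\]
Thus $K_0=\C^k$ and $K_d=0$. Let the columns of $N_t$ be a basis of $K_t$.

\subsection{A polynomial model of the data}

The first lemma is the standard polynomial model of an observable pair \cite{Fuh,Kai}. The integers $\nu_i$ are the observability indices.

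\begin{Lemma}\label{lem:model}
There are integers $d\ge\nu_1\ge\dots\ge\nu_n\ge0$ with sum $k$, an $n\times n$ polynomial matrix $D$, and $Y=[y_1\ \cdots\ y_n]\in\C^{k\times n}$ with the following properties, where $\Lambda=\diag(\lambda^{\nu_i})$.
\begin{enumerate}
\item[(a)] A polynomial row $q=\sum q_j\lambda^j$ satisfies $\sum q_jXT^j=0$ if and only if $qD^{-1}$ is polynomial. The matrix $D_\infty=\Lambda^{-1}D$ is finite and nonsingular at $\infty$, and $\det D$ is a nonzero constant times $\det(\lambda I-T)$.
\item[(b)] The map $\cA^n\to\C^k$, $f=\sum f_e\lambda^e\mapsto[f]=\sum T^eYf_e$, is onto and has kernel $D\cA^n$.
\item[(c)] The vectors $T^by_j$ with $0\le b<\nu_j-t$ form a basis of $K_t$. In particular, $r_t=\#\{j\mid\nu_j>t\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The map $q\mapsto\sum q_jXT^j$ is a surjective $\C[\lambda]$-module homomorphism onto $\C^{1\times k}$, on which $\lambda$ acts as $T$. Take as rows of $D$ a row reduced basis of its kernel, with row degrees $\nu_i$. This gives (a) and $\sum\nu_i=k$.

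Put $\Phi=X(\lambda I-T)^{-1}$. For $v\in\C^k$ the vector $f_v=D\Phi v$ is polynomial, and $\lambda f_v=f_{Tv}+DXv$. Moreover, $v\in K_t$ if and only if $\Phi v=O(\lambda^{-t-1})$ at $\infty$, that is, $\deg(f_v)_i<\nu_i-t$ for all $i$. The injective map $v\mapsto f_v$ is therefore a bijection onto the $k$-dimensional space of polynomial vectors $f$ with $\deg f_i<\nu_i$. These are the $f$ for which $D^{-1}f$ is strictly proper, and they form a complement of $D\C[\lambda]^n$. Since $T$ is nonsingular, we get module isomorphisms
\[
\C^k\cong\C[\lambda]^n/D\C[\lambda]^n\cong\cA^n/D\cA^n .
\]
Let $y_j$ correspond to $\be_j$. Then (b) and (c) follow, and $K_d=0$ gives $\nu_1\le d$.
\end{proof}

\subsection{The parameter matrix of a solution}

The \emph{parameter matrix} of a solution $P$ is
\begin{equation}\label{BP}
B(P)=-\sum_{a,b\ge0,\ a+b<d}(XT^{-a})^{\star}A_{a+b+1}XT^b .
\end{equation}
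It is a Bezoutian, of the same kind as the coupling matrices of interpolation theory \cite{BGR}. For $d=2$, under the assumptions of \cite{CQ}, it is the inverse of the matrix $S_1$ used there. Here it may be singular. For $B\in\C^{k\times k}$ write
\[
\beta_{s,t}(B)=N_s^{\star}BT^{1-s}N_t,\qquad C_e=Y^{\star}BT^{1-e}Y\quad(e\in\mathbb Z),
\]
and define the linear space
\begin{equation}\label{defB}
\B=\{B \mid T^{\star}BT=B,\ \ B^{\star}=-\epsilon BT^{2-d},\ \ \beta_{s,d-s}(B)=0\text{ for }0<s<d\}.
\end{equation}

Suppose that $T^{\star}BT=B$. In the bases of Lemma~\ref{lem:model}(c), the entry of $\beta_{s,t}(B)$ belonging to $T^ay_i$ and $T^by_j$ is
\begin{equation}\label{entries}
(C_{s+a-b})_{ij},\qquad 0\le a<\nu_i-s,\quad 0\le b<\nu_j-t .
\end{equation}
The subscript $s+a-b$ runs from $s+t+1-\nu_j$ to $\nu_i-1$. Hence the last condition in \eqref{defB} is equivalent to
\begin{equation}\label{vanish}
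(C_e)_{ij}=0\quad\text{whenever}\quad d-\nu_j<e<\nu_i ;
\end{equation}
to reach a given triple $(i,j,e)$, take $s=\nu_i-1$.

Let $\cR$ be the complex space of rational $n\times n$ matrices $R$ such that $RD$ and $D^{\sharp}R$ have entries in $\cA$ and
\begin{equation}\label{growth}
R_{ij}=O(\lambda^{\nu_i})\ \text{ at }0,\qquad R_{ij}=O(\lambda^{d-\nu_j})\ \text{ at }\infty .
\end{equation}
The map $\iota$ is an involution of $\cR$. Let $\cM$ be the subspace of matrices with $M_{ij}\in\operatorname{span}\{\lambda^e\mid\nu_i\le e\le d-\nu_j\}$. Finally, define $R_B$ by
\begin{equation}\label{RB}
(R_B)_{ij}=\lambda^{\nu_i}\,y_i^{\star}BT^{2-\nu_i}(\lambda I-T)^{-1}y_j .
\end{equation}

For a rational matrix $F$, let $\delta(F)$ be the constant term of its Laurent expansion at $\infty$ minus the constant term of its expansion at $0$. Equivalently, $\delta(F)$ is the sum of the residues of $F/\lambda$ in $\C\setminus\{0\}$. We have $\delta(F^{\sharp})=-\delta(F)^{\star}$. Also, $F$ has entries in $\cA$ if and only if $\delta(\lambda^eF)=0$ for all $e$.

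\begin{Lemma}\label{lem:param}
\begin{enumerate}
\item[(a)] The solutions of IEP-P$(d,k)$ are the matrices $P=D^{\sharp}RD$ with $R=\iota R\in\cR$.
\item[(b)] The elements of $\cR$ are the matrices $R=R_B+M$, where $M\in\cM$, and $B$ satisfies $T^{\star}BT=B$ and \eqref{vanish}. For such $R$ we have $\delta(\lambda^{-e}R)=C_e$.
\item[(c)] The map $P\mapsto B(P)$ sends the set of solutions onto $\B$. The solutions with $B(P)=B$ are
\begin{equation}\label{allsol}
P=D^{\sharp}\left(\tfrac12(R_B+\iota R_B)+M\right)D,\qquad M=\iota M\in\cM .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) If $P=D^{\sharp}RD$, then $\iota P=D^{\sharp}(\iota R)D$ and
\begin{equation}\label{ends}
P=D_\infty^{\sharp}(\Lambda^{-1}R)D,\qquad \lambda^{-d}P=D^{\sharp}(\lambda^{-d}R\Lambda)D_\infty .
\end{equation}
The outer factors are finite and nonsingular at $0$ in the first formula, and at $\infty$ in the second. So \eqref{growth} says that $P$ is finite at $0$ and $O(\lambda^d)$ at $\infty$. If $P$ is a solution, then $D^{\sharp}R=PD^{-1}$ is polynomial and $RD=\iota(D^{\sharp}R)$, so $R\in\cR$. Conversely, let $R=\iota R\in\cR$. Then $P$ and $PD^{-1}$ have entries in $\cA$ and are finite at $0$. They are thus polynomial, and $P$ is a solution by Lemma~\ref{lem:model}(a).

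(b) Let $R\in\cR$ and $f,g\in\cA^n$. The number $\delta(\lambda^{-1}f^{\sharp}Rg)$ vanishes if $f$ or $g$ lies in $D\cA^n$. Hence there is a unique $B$ with
\begin{equation}\label{pairing}
\delta(\lambda^{-1}f^{\sharp}Rg)=[f]^{\star}B[g]\qquad(f,g\in\cA^n).
\end{equation}
Replacing $f,g$ by $\lambda f,\lambda g$ gives $T^{\star}BT=B$. Taking monomials gives $\delta(\lambda^{-e}R)=C_e$, and then \eqref{growth} gives \eqref{vanish}.

Conversely, let $B$ satisfy $T^{\star}BT=B$ and \eqref{vanish}. The expansions of $(R_B)_{ij}$ at $\infty$ and at $0$ are
\begin{equation}\label{expand}
\sum_{e<\nu_i}(C_e)_{ij}\lambda^e\qquad\text{and}\qquad-\sum_{e\ge\nu_i}(C_e)_{ij}\lambda^e .
\end{equation}
So $R_B$ satisfies \eqref{growth} and $\delta(\lambda^{-e}R_B)=C_e$, and hence \eqref{pairing}. Taking $f$ or $g$ in $D\cA^n$ shows that $R_B\in\cR$. Two elements of $\cR$ have the same $B$ exactly when their difference has entries in $\cA$, that is, lies in $\cM$.

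(c) By \eqref{pairing} and $\delta(F^{\sharp})=-\delta(F)^{\star}$, the matrix belonging to $\iota R$ is $-\epsilon B^{\star}T^{d-2}$. So $R=\iota R$ forces $B\in\B$, and each $B\in\B$ belongs to $\frac12(R_B+\iota R_B)$. It remains to identify $B$ with $B(P)$. Taking $f=f_u$ and $g=f_v$ in \eqref{pairing} gives $B=\delta(\lambda^{-1}\Phi^{\sharp}P\Phi)$. Here $\lambda^{-1}\Phi^{\sharp}=(I-\lambda T^{\star})^{-1}X^{\star}$, and $P\Phi=\sum_{a+b<d}\lambda^aA_{a+b+1}XT^b$ by \eqref{iep}. Expanding at $\infty$ and at $0$ yields \eqref{BP}.
\end{proof}

\subsection{Two completion lemmas}

\begin{Lemma}[Hartfiel and Loewy \cite{HL}]\label{lem:HL}
Let some entries of a complex $n\times n$ matrix be specified, and let the others be free and independent. A nonsingular completion exists if and only if every fully specified $a\times b$ submatrix has rank at least $a+b-n$.
\end{Lemma}

\begin{Lemma}\label{lem:corner}
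Let $Z=\bsmat Z_{11}&Z_{12}\\ Z_{21}&Z_{22}\esmat$ with $Z_{11}\in\C^{q_1\times q_2}$, and put
\[
\rho_0=\rank Z_{22},\qquad\rho_1=\rank[Z_{21}\ Z_{22}],\qquad\rho_2=\rank\bsmat Z_{12}\\ Z_{22}\esmat .
\]
The largest rank obtainable by adding a matrix $E$ to $Z_{11}$ is $\min(q_1+\rho_1,\,q_2+\rho_2)$. If $Z$ and $Z_{11}$ are square, this rank is attained with $E=\epsilon E^{\star}$, except when $\star=\top$, $\epsilon=-1$ and
\begin{equation}\label{exc}
\rho_1=\rho_2,\qquad w^{\top}Zw=0\ \text{ on }\ker[Z_{21}\ Z_{22}],\qquad q_1-\rho_1+\rho_0\text{ is odd}.
\end{equation}
In that case the largest rank with $E=-E^{\top}$ is smaller by one.
\end{Lemma}

\begin{proof}
Let $U_1=\{x\mid x^{\star}Z_{12}\xi=0\text{ for all }\xi\in\ker Z_{22}\}$ and $U_2=\{x\mid Z_{21}x\in\operatorname{im}Z_{22}\}$. Their dimensions are $q_1-\rho_2+\rho_0$ and $q_2-\rho_1+\rho_0$. On $U_1\times U_2$ define
\[
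\Sigma(x',x)=x'^{\star}(Z_{11}x+Z_{12}\xi),\qquad\text{where } Z_{21}x+Z_{22}\xi=0 .
\]
Reduce $Z_{22}$ to $\diag(I,0)$ and eliminate. As in \cite{MS}, the rank of the modified matrix is then seen to be
\[
\rho_1+\rho_2-\rho_0+\rank(\Sigma+E)|_{U_1\times U_2}.
\]
This proves the first assertion.

For the second, it suffices to find $E=\epsilon E^{\star}$ of full rank on $U_1\times U_2$, since then $\Sigma+tE$ has full rank for large real $t$. Write $U_i=W\oplus W_i$ with $W=U_1\cap U_2$. Choose $E$ nondegenerate on $W$, with $W$ orthogonal to $W_1\oplus W_2$, and of full rank on $W_1\times W_2$. This is possible unless $E$ is skew-symmetric and $\dim W$ is odd. In that case write $W=W_0\oplus\C x_0$ and use $W_0$ in place of $W$. The pairing between $\C x_0\oplus W_1$ and $\C x_0\oplus W_2$ is arbitrary apart from its zero entry at $(x_0,x_0)$. It can therefore have full rank unless $W_1=W_2=0$.

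There remains the case where $E$ is skew-symmetric and $U_1=U_2$ has odd dimension $u$. If $\Sigma(x,x)\ne0$ for some $x$, choose $E$ with radical $\C x$ on $U_1$. Then the coefficient of $t^{u-1}$ in $\det(\Sigma+tE)$ is nonzero. Otherwise $\Sigma+E$ ranges over the skew-symmetric forms on $U_1$, and its largest rank is $u-1$.

This last situation implies \eqref{exc}. Conversely, the middle condition of \eqref{exc} says that $x^{\top}(Z_{11}x+Z_{12}\xi)=0$ whenever $Z_{21}x+Z_{22}\xi=0$. Varying $\xi$ by elements of $\ker Z_{22}$ gives $U_2\subseteq U_1$, and $\Sigma(x,x)=0$ on $U_2$. The other two conditions then give $U_1=U_2$, of odd dimension.
\end{proof}

\section{Solving IEP-P$(d,k)$}\label{sec:solve}

\subsection{Case of arbitrary $d$}

For $B\in\B$ consider the inequalities
\begin{equation}\label{rankcond}
\rank\beta_{s,d-1-s}(B)\ge r_s+r_{d-1-s}-n,\qquad s=0,\dots,d-1 .
\end{equation}
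One class needs a further condition. If $\star=\top$, $\epsilon=-1$ and $d=2m$, then $H=BT^{1-m}$ is symmetric and $T^{\top}HT=H$. In this class we call $B$ \emph{blocked} if all of the following hold:
\begin{enumerate}
\item[(B1)] equality holds in \eqref{rankcond} for $s=m-1$ and $s=m$;
\item[(B2)] $v^{\top}Hv=0$ for every $v\in K_{m-1}$ with $N_m^{\top}Hv=0$;
\item[(B3)] $n+\rank(N_m^{\top}HTN_m)$ is odd.
\end{enumerate}
In all other cases no $B$ is blocked.

\begin{Theorem}\label{thm:main}
Let $(X,T)$ be admissible. A matrix $B\in\B$ is the parameter matrix of a regular solution of IEP-P$(d,k)$ if and only if it satisfies \eqref{rankcond} and is not blocked. In particular, a regular solution exists if and only if $\B$ contains such a matrix. For such a $B$, formula \eqref{allsol} gives a regular solution for all $M$ outside a proper algebraic subset.
\end{Theorem}

\begin{proof}
Let $P=D^{\sharp}RD$ be as in \eqref{allsol}, and let $L_{ij}$ be the coefficient of $\lambda^{d-\nu_j}$ in the expansion of $R_{ij}$ at $\infty$. By \eqref{ends}, $A_d$ is nonsingular if and only if $L$ is. As $M$ varies, the entries of $L$ behave as follows.
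\begin{enumerate}
\item If $\nu_i+\nu_j>d$, then $L_{ij}=(C_{d-\nu_j})_{ij}$ is fixed, by \eqref{growth} and $\delta(\lambda^{-e}R)=C_e$.
\item The entries with $\nu_i+\nu_j=d$ change by amounts $E_{ij}$ subject only to $E_{ij}=\epsilon E_{ji}^{\star}$.
\item The entries with $\nu_i+\nu_j<d$ are free and independent. Indeed, adding $M'+\iota M'$ with $M'=c\lambda^{d-\nu_j}\be_i\be_j^{\top}$ changes only $L_{ij}$, and changes it by $c$.
\end{enumerate}
Let $s+t=d-1$. By \eqref{vanish}, the entry \eqref{entries} vanishes unless $a=0$ and $b=\nu_j-t-1$, and then it equals $L_{ij}$. So, up to zero rows and columns,
\begin{equation}\label{betaL}
\beta_{s,t}(B)=[L_{ij}]_{\nu_i>s,\ \nu_j>t}.
\end{equation}
This submatrix of $L$ has size $r_s\times r_t$. Hence \eqref{rankcond} is necessary, and we assume it from now on.

Put $r_{-1}=n$. For $0\le a\le d$ let $L^{(a)}=[L_{ij}]_{\nu_i\ge a,\ \nu_j\ge d-a}$. Once the entries of type 2 are chosen, every fully specified submatrix of $L$ lies in some $L^{(a)}$. Deleting a row or column lowers the rank by at most one. By Lemma~\ref{lem:HL}, the entries of type 3 can therefore make $L$ nonsingular if and only if
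\begin{equation}\label{La}
\rank L^{(a)}\ge r_{a-1}+r_{d-a-1}-n,\qquad a=0,\dots,d .
\end{equation}
Each inequality is a Zariski open condition on the entries of type 2. So they can be met simultaneously if each can be met separately.

Apply Lemma~\ref{lem:corner} to $Z=L^{(a)}$, where $Z_{11}$ is the block with $\nu_i=a$ and $\nu_j=d-a$. The other blocks are of type 1. We have $q_1=r_{a-1}-r_a$ and $q_2=r_{d-a-1}-r_{d-a}$. By \eqref{rankcond} and \eqref{betaL},
\[
\rho_1\ge r_a+r_{d-a-1}-n,\qquad\rho_2\ge r_{a-1}+r_{d-a}-n ,
\]
the first being trivial for $a=d$ and the second for $a=0$. Thus $\min(q_1+\rho_1,q_2+\rho_2)$ is at least the right side of \eqref{La}. For $2a\ne d$ the block $Z_{11}$ is arbitrary, and for $2a=d$ it varies by an arbitrary $E=\epsilon E^{\star}$. Consequently \eqref{La} cannot be met exactly when $\star=\top$, $\epsilon=-1$, $d=2m$, the matrix $Z=L^{(m)}$ satisfies \eqref{exc}, and (B1) holds.

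Assume (B1) in this class, so that $\rho_1=\rho_2=r_m+r_{m-1}-n$. We show that \eqref{exc} is equivalent to (B2) and (B3). The vectors $\hat y_j=T^{\nu_j-m}y_j$ with $\nu_j\ge m$ form a basis of $K_{m-1}$ modulo $K_m$. Those with $\nu_j>m$ lie in $TK_m$. Restricting $\beta_{m,m-1}(B)=N_m^{\top}HN_{m-1}$ to $TK_m$ and using \eqref{betaL} gives $\rho_0=\rank(N_m^{\top}HTN_m)$. Since $q_1-\rho_1=n-2r_m$, the parity condition in \eqref{exc} is (B3).

Next, $\beta_{m,m}(B)=0$, so $H$ vanishes on $K_m\times K_m$ and on $TK_m\times TK_m$. In (B2) it thus suffices to take $v=\sum w_j\hat y_j$. Split $w=(x,\xi)$ according to $\nu_j=m$ and $\nu_j>m$. By \eqref{betaL}, the equation $N_m^{\top}Hv=0$ means $[Z_{21}\ Z_{22}]w=0$. For $\nu_i=m$ we have $\hat y_i^{\top}H\hat y_j=(C_{d-\nu_j})_{ij}$. This equals $L_{ij}$ if $\nu_j>m$. It equals $L_{ij}+L_{ji}$ if $\nu_j=m$, because $C_m=\delta(\lambda^{-m}R)$ and $R=\iota R$. For $w\in\ker[Z_{21}\ Z_{22}]$ we obtain
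\[
v^{\top}Hv=2x^{\top}(Z_{11}x+Z_{12}\xi)=2w^{\top}Zw .
\]
So the middle condition of \eqref{exc} is (B2), which proves the criterion. The last assertion holds because $\det A_d$ is a polynomial in the coordinates of $M$.
\end{proof}

\subsection{Case $d=2$}

Write $K=\ker X$ and $N=N_1$. For $d=2$,
\[
\B=\{B\mid B^{\star}=-\epsilon B,\ \ T^{\star}BT=B,\ \ N^{\star}BN=0\}.
\]
The kernel of each $B\in\B$ is $T$-invariant. For a $T$-invariant subspace $\mathcal N$, let $T_{\mathcal N}$ be the induced map on $\C^k/\mathcal N$. Its determinant is taken to be $1$ if $\mathcal N=\C^k$.

\begin{Theorem}\label{thm:quad}
Let $d=2$ and let $(X,T)$ be admissible. The conditions in square brackets apply only to the $\top$-anti-palindromic class.
\begin{enumerate}
\item[(a)] A matrix $B\in\B$ is the parameter matrix of a regular solution if and only if $\rank BN\ge k-n$ {\rm[}and $\det T_{\ker B}=(-1)^n$ in case $\rank B=2(k-n)${\rm]}.
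\item[(b)] Let $T$ be nonderogatory, and let $\mathcal N=\bigcap_{B\in\B}\ker B$. A regular solution exists if and only if $\dim K-\dim(K\cap\mathcal N)\ge k-n$ {\rm[}and $\det T_{\mathcal N}=(-1)^n$ in case $\dim\mathcal N=2n-k${\rm]}.
\item[(c)] Let $T$ be similar to $T^{-\star}$. A regular solution whose other $2n-k$ eigenvalues avoid the spectrum of $T$ exists if and only if $\B$ contains a nonsingular matrix {\rm[}and each of $\pm1$ that is an eigenvalue of $T$ has algebraic multiplicity congruent to $n$ modulo $2${\rm]}.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) We have $r_0+r_1=k$. With $N_0=I$ we have $\beta_{0,1}(B)=T^{-\star}BN$ and $\beta_{1,0}(B)=N^{\star}B$. So \eqref{rankcond} reads $\rank BN\ge k-n$. The image $\bar K$ of $K$ in the nondegenerate space $\C^k/\ker B$ is totally isotropic and has dimension $\rank BN$. Hence
\begin{equation}\label{half}
\rank B\ge2\rank BN .
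\end{equation}
In the $\top$-anti-palindromic class, (B2) says that $\bar K^{\perp}$ is totally isotropic, which means equality in \eqref{half}. Given \eqref{rankcond}, conditions (B1) and (B2) together thus say $\rank B=2(k-n)$. In that case $\bar K=\bar K^{\perp}$, and with $\bar T=T_{\ker B}$,
\[
\rank(N^{\top}BTN)=\dim\bar K-\dim(\bar K\cap\bar T\bar K).
\]
An isometry $\bar T$ of a nondegenerate complex symmetric form, and a subspace $\bar K=\bar K^{\perp}$, always satisfy
\begin{equation}\label{families}
\det\bar T=(-1)^{\dim\bar K-\dim(\bar K\cap\bar T\bar K)};
\end{equation}
this is the classical description of the two families of maximal isotropic subspaces \cite[Chapter~III]{Chev}. So (B3) says $\det\bar T\ne(-1)^n$.

(b) The matrix $T$ has finitely many invariant subspaces. Each one that strictly contains $\mathcal N$ is annihilated only by a proper subspace of $\B$. Hence some $B\in\B$ has kernel $\mathcal N$, and the stated condition is the test (a) for this $B$. Suppose that any $B'\in\B$ passes that test. Then $\rank BN\ge\rank B'N\ge k-n$. Moreover, either $\ker B'=\mathcal N$, or $\rank B>\rank B'\ge2(k-n)$ by \eqref{half}. So $B$ passes as well.

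(c) We begin with two observations. First, every nonsingular $B\in\B$ passes the test (a). Indeed, $\rank BN=\dim K\ge k-n$. If $\rank B=2(k-n)$, then $k=2n$, $\dim K=n$ and $K\cap TK=0$, so \eqref{families} gives the bracketed condition.

Second, let $P$ be a regular solution. The columns of $\bsmat X\\ XT\esmat$ span an invariant subspace of its companion matrix. So $P$ also solves IEP-P$(2,2n)$ for an admissible pair
\[
\widehat X=[X\ X_2],\qquad \widehat T=\bsmat T&T_{12}\\0&T_2\esmat,
\]
and the eigenvalues of $P$ are those of $\widehat T$. The parameter matrix $\widehat B$ for this pair is nonsingular, by (a) and \eqref{half}. By \eqref{BP}, its leading $k\times k$ block is $B(P)$. In the $\top$-anti-palindromic class, $\lambda^{-n}\det P(\lambda)$ is multiplied by $(-1)^n$ under $\lambda\mapsto1/\lambda$. There the multiplicities of $1$ and of $-1$ in $\widehat T$ are therefore congruent to $n$ modulo $2$.

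\emph{Necessity.} If $T_2$ and $T$ have disjoint spectra, we may take $T_{12}=0$. Then $\widehat T^{\star}\widehat B\widehat T=\widehat B$ forces $\widehat B$ to be block diagonal, since $T$ and $T^{-\star}$ have the same spectrum. So $B(P)$ is nonsingular. The bracketed condition follows from the second observation.

\emph{Sufficiency.} Take a regular solution with nonsingular parameter matrix $B$. The $\widehat B$-orthogonal complement of $\C^k$ is $\widehat T$-invariant. So we may assume $\widehat T=\diag(T,T_2)$ and $\widehat B=\diag(B,B_2)$. Let $T_2'$ be an isometry of $B_2$ close to $T_2$. The pair $(\widehat X,\diag(T,T_2'))$ is admissible, and its space $\B$ contains $\widehat B$. By the first observation it has a regular solution. It remains to choose $T_2'$ with no eigenvalue in common with $T$.

The resultant of the characteristic polynomials of $T$ and $T_2'$ is real analytic on the isometry group. So it suffices to find one suitable element in the connected component of $T_2$. If $\star=*$, the group is a pseudo-unitary group, which is connected; take a suitable $\mu I$ with $|\mu|=1$. If $\star=\top$ and $\epsilon=1$, it is the symplectic group, also connected; take an element similar to $\diag(\mu I,\mu^{-1}I)$ with suitable $\mu$. Otherwise it is the complex orthogonal group, whose components are distinguished by the determinant. Let $J$ be the diagonal matrix listing, once each, those of $\pm1$ that have odd multiplicity in $T_2$. By the bracketed condition, these are not eigenvalues of $T$. An isometry similar to $\diag(\mu I,\mu^{-1}I,J)$ has the same determinant as $T_2$, and for suitable $\mu$ it has the required spectrum.
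\end{proof}

Part (c) treats the problem of \cite[Theorem~3.4]{CQ}. The matrices $\Psi$ and $\widehat T_2$ of that theorem, and its nonsingularity test, are replaced by the equation $N^{\star}S_1^{-1}N=0$, which is linear in $S_1^{-1}$. Part (b) requires only a basis of $\B$, rank computations and at most one determinant.

\section{Solving IEP-P$(d,k)$ for generic eigenvectors}\label{sec:generic}

Throughout this section $1\le k\le dn$ and $T=\diag(\lambda_1,\dots,\lambda_k)$. Call $l$ \emph{paired} if $1/\lambda_l^{\star}=\lambda_{l'}$ for some $l'$, possibly $l'=l$. Let $k_0$ be the number of paired indices. Put $\sigma=k-dn/2$. Put $\tau=\epsilon$ if $\star=\top$, and $\tau=0$ if $\star=*$. Define
\begin{equation}\label{eta}
\eta=\begin{cases}
0,&\sigma\le0,\\
(2n\sigma-n^2)_+,&\sigma>0,\ d\text{ odd},\\
\sigma^2-\tau\sigma,&0<\sigma\le n,\ d\text{ even},\\
2n\sigma-n^2-\tau n,&\sigma>n,\ d\text{ even}.
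\end{cases}
\end{equation}
Let $\kappa=2$ if $\star=\top$, $\epsilon=-1$, $d$ is even and $n$ is odd, and let $\kappa=0$ otherwise. \emph{Generic} means outside a proper real algebraic subset, which may depend on $T$.

\begin{Theorem}\label{thm:generic}
Let $\lambda_1,\dots,\lambda_k$ be distinct and nonzero, and different from $\pm1$ if $\star=\top$. For generic $X\in\C^{n\times k}$ the pair $(X,T)$ is admissible and the following holds. If
\begin{align}
&2k-k_0+\kappa\le dn,\qquad\text{and}\label{c1}\\
&\eta=0\ \text{ or }\ \eta<k_0,\label{c2}
\end{align}
then IEP-P$(d,k)$ has a regular solution of which every $\lambda_l$ is a simple eigenvalue. If \eqref{c1} or \eqref{c2} fails, then every solution satisfies $\det P(\lambda)\equiv0$.
\end{Theorem}

For the existence part we place all solutions, for all eigenvector matrices, in one irreducible family. It then suffices to exhibit one good member of that family. The next two lemmas provide the irreducibility and the pattern of that member.

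\begin{Lemma}\label{lem:irr}
Let $w_1,\dots,w_p$ be polynomial maps from $\C^a$ to a complex vector space of dimension $h$. Suppose that for every $I\subseteq\{1,\dots,p\}$ with $|I|\le h$ there are points $z_l$ for which the vectors $w_l(z_l)$, $l\in I$, are linearly independent. If $h=0$ or $p>h$, then
\[
\mathcal Z=\Big\{(z,b)\in(\C^a)^p\times\C^p\ \Big|\ \sum_lb_lw_l(z_l)=0\Big\}
\]
is irreducible.
\end{Lemma}

\begin{proof}
The case $h=0$ is trivial, so let $p>h>0$. Let $\Gamma$ be the set of pairs $(z,[\phi])$, where $\phi$ is a nonzero linear functional, taken up to scaling, with $\phi(w_l(z_l))=0$ for all $l$. Stratify $\Gamma$ by $I=\{l\mid\phi\circ w_l\equiv0\}$. By hypothesis $|I|<h$, and $[\phi]$ lies in a projective space of dimension at most $h-|I|-1$. For $l\notin I$ the point $z_l$ lies on a hypersurface. Hence
\[
\dim\Gamma\le(h-|I|-1)+ap-(p-|I|)=ap+h-p-1 .
\]
If the $w_l(z_l)$ span a subspace of codimension $c\ge1$, the fibre of $\Gamma$ over $z$ has dimension $c-1$. Such $z$ therefore form a set of dimension at most $ap+h-p-c$. The fibres of $\mathcal Z$ over them have dimension $p-h+c$, so this part of $\mathcal Z$ has dimension at most $ap$.

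On the other hand, $\mathcal Z$ is defined by $h$ equations, so each of its components has dimension at least $ap+p-h>ap$. Thus $\mathcal Z$ is the closure of its part with $c=0$. That part is a vector bundle over a nonempty Zariski open subset of $\C^{ap}$, and so it is irreducible.
\end{proof}

From now on $\nu_1\ge\dots\ge\nu_n$ are the \emph{balanced} indices, determined by $\sum\nu_i=k$ and $\nu_1-\nu_n\le1$.

\begin{Lemma}\label{lem:comb}
Let the $\lambda_l$ be as in Theorem~\ref{thm:generic}, and assume \eqref{c1}. There are an involution $\pi$ of $\{1,\dots,n\}$ and integers $k_1,\dots,k_n\ge0$ with sum $k_0$ such that
\[
\gamma_i:=d-\nu_i-\nu_{\pi(i)}+k_i\ge0\qquad\text{for all }i.
\]
If $\star=\top$, they can be chosen so that $k_{\pi(i)}=k_i$ for all $i$, and so that at each fixed point $i$ the number $k_i$ is even and, when $\epsilon=-1$, $\gamma_i\ge1$.
\end{Lemma}

\begin{proof}
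Take $\pi(i)=n+1-i$ and $a_i=\nu_i+\nu_{\pi(i)}-d$. The $a_i$ differ by at most one, so $\sum(a_i)_+=(2k-dn)_+\le k_0$. Start from $k_i=(a_i)_+$ and distribute the surplus as follows. If $n$ is odd, give it to the middle index $c$. If $n$ is even, give it to the index $1$ for $\star=*$, and share it equally between $1$ and $n$ for $\star=\top$. For $\star=\top$ the number $k_0$ is even, so the sharing is possible and $k_c$ is even.

The only requirement that can fail is $\gamma_c\ge1$, with $\star=\top$, $\epsilon=-1$ and $n$ odd. If $\gamma_c=0$, then $d$ is even, so $\kappa=2$ and $\sum\gamma_i=dn-2k+k_0\ge2$. Hence some $a_i$ is negative, no $a_i$ is positive, and $2k<dn$. It follows that all $\nu_i\le d/2$ and $\nu_n<d/2$. In this case use instead an involution whose only fixed point is $n$, with $k_n=k_0$ and all other $k_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
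\emph{Step 1: it suffices to treat generic $Y$.}
Consider the matrices $Y\in\C^{k\times n}$ for which the vectors $T^by_j$, $0\le b<\nu_j$, form a basis of $\C^k$. They form a Zariski open set. It is nonempty: take for the $y_j$ the indicator vectors of disjoint sets of sizes $\nu_j$. For such a $Y$ define linear maps $v\mapsto f_v$ and $X_Y$ on this basis, and a polynomial matrix $D_Y$, by
\[
f_{T^by_j}=\lambda^b\be_j,\qquad
X_YT^by_j=\begin{cases}\be_j,&b=\nu_j-1,\\0,&b<\nu_j-1,\end{cases}\qquad
D_Y\be_j=\lambda^{\nu_j}\be_j-f_{T^{\nu_j}y_j}.
\]
Then $\lambda f_v=f_{Tv}+D_YX_Yv$, so $f_v=D_YX_Y(\lambda I-T)^{-1}v$. Also $\Lambda^{-1}D_Y$ equals $I$ at $\infty$, so $\deg\det D_Y=k$. As in the proof of Lemma~\ref{lem:model}, it follows that for nonsingular $G$ the pair $(GX_Y,T)$ is admissible, and that $\nu$, $D_YG^{-1}$, $Y$ have the properties in that lemma.

Conversely, every $X$ with balanced indices equals $D_\infty(\infty)^{-1}X_Y$ for its own $D$ and $Y$, because $Xv=\lim_{\lambda\to\infty}\lambda D^{-1}f_v$. These $X$ form a nonempty Zariski open set, given by $\dim K_t=(k-tn)_+$ for all $t$. So $(G,Y)\mapsto GX_Y$ carries a generic set of $Y$, with all $G$, onto a dense semialgebraic set of $X$. The complement of such a set lies in a proper real algebraic subset.

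\emph{Step 2: the equations \eqref{vanish}.}
The condition $T^{\star}BT=B$ says that the only possibly nonzero entries of $B$ are $b_l=B_{l'l}$ for paired $l$. Let $v_l$ be row $l$ of $Y$, and let $u_l=v_{l'}^{\star}$. Then
\[
C_e=\sum_{l\text{ paired}}b_l\lambda_l^{1-e}u_lv_l .
\]
Let $\mathcal T=\{(i,j,e)\mid d-\nu_j<e<\nu_i\}$ and $z_l=(u_l,v_l)\in\C^{2n}$.

If $\star=*$, number the paired indices $1,\dots,p$, where $p=k_0$. We impose no symmetry on $B$ for the moment. Put $\mathcal W=\C^{\mathcal T}$ and
\[
w_l(z_l)=\big(\lambda_l^{1-e}u_{li}v_{lj}\big)_{(i,j,e)\in\mathcal T}.
\]
If $\star=\top$, let $1,\dots,p$ contain one index from each pair, where $p=k_0/2$. We impose $B^{\top}=-\epsilon BT^{2-d}$, that is, $b_{l'}=-\epsilon\lambda_l^{2-d}b_l$. Put $\mathcal W=\{c\in\C^{\mathcal T}\mid c_{i,j,e}=-\epsilon c_{j,i,d-e}\}$ and
\[
w_l(z_l)=\big(\lambda_l^{1-e}u_{li}v_{lj}-\epsilon\lambda_l^{1-d+e}u_{lj}v_{li}\big)_{(i,j,e)\in\mathcal T}.
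\]
In both cases $w_l(z_l)\in\mathcal W$, and \eqref{vanish} reads $\sum_{l=1}^pb_lw_l(z_l)=0$.

We regard $z=(z_1,\dots,z_p)$ as a free variable in $\C^{2np}$. The points $z(Y)$ fill this space if $\star=\top$. If $\star=*$, they fill the fixed set of a conjugate-linear involution, which is Zariski dense. In either case a nonzero polynomial in $z$ is nonzero at $z(Y)$ for generic $Y$.

We have $|\mathcal T|=\sum_{i,j}(\nu_i+\nu_j-d-1)_+$. For balanced indices this is \eqref{eta} with $\tau$ replaced by $0$. The map $(i,j,e)\mapsto(j,i,d-e)$ has no fixed points in $\mathcal T$ for odd $d$, and $\min(\sigma_+,n)$ fixed points for even $d$. So $h=\dim\mathcal W$ equals $\eta$ if $\star=*$, and $\eta/2$ if $\star=\top$. Thus \eqref{c2} says that $h=0$ or $p>h$.

\emph{Step 3: the $w_l$ satisfy the independence hypothesis of Lemma~\ref{lem:irr}.}
The space $\mathcal W$ is a direct sum over the pairs $(i,j)$, taken unordered if $\star=\top$. Given $I$ with $|I|\le h$, assign its elements to the summands, giving no summand more elements than its dimension. If $l$ is assigned to $(i,j)$, take $u_l=\be_i$ and $v_l=\be_j^{\top}$. Then $w_l(z_l)$ lies in that summand.

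If $\star=*$ or $i\ne j$, the vectors in one summand have coordinates $\lambda_l^{1-e}$ with consecutive $e$. They are independent by the Vandermonde determinant. Now let $\star=\top$ and $i=j$, so that $e$ takes $g=2\nu_i-d-1$ values. Each vector is a nonzero combination of the two Vandermonde vectors with nodes $\lambda_l^{\pm1}$, and all these nodes are distinct. This gives independence when the summand has dimension at most $g/2$. The only other case is $d$ even and $\epsilon=-1$, where the dimension is $(g+1)/2$. There the coordinates are $\lambda_l^{1-d/2}(\lambda_l^t+\lambda_l^{-t})$ for $0\le t\le(g-1)/2$. Independence follows because $\lambda^t+\lambda^{-t}$ is a polynomial of degree $t$ in $\lambda+\lambda^{-1}$, and the numbers $\lambda_l+\lambda_l^{-1}$ are distinct.

\emph{Step 4: the negative statement.}
The $2k-k_0$ distinct numbers among the $\lambda_l$ and $1/\lambda_l^{\star}$ are roots of $\det P$. If $\kappa=2$, so are $\pm1$, since $P(\pm1)$ is then skew-symmetric of odd order. Hence $\det P\equiv0$ if \eqref{c1} fails.

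If \eqref{c2} fails, then $p\le h$, and $\eta>0$ gives $2k>dn$. By Step 3 the vectors $w_1(z_1),\dots,w_p(z_p)$ are independent for generic $Y$, so $\B=0$. By Lemma~\ref{lem:param}, every solution is $D^{\sharp}MD$ with $M\in\cM$. Its determinant is divisible in $\cA$ by $\det D^{\sharp}\det D$, which has $2k>dn$ nonzero roots counted with multiplicity. So $\det P\equiv0$.

\emph{Step 5: an irreducible family.}
Now assume \eqref{c1} and \eqref{c2}. Let $\mathcal F$ be the set of triples $(z,b,R)$ in which $R$ is a rational matrix with the following properties:
\begin{itemize}
\item $R$ satisfies \eqref{growth}, and $R=\iota R$ if $\star=\top$;
\item the poles of $R$ in $\C\setminus\{0\}$ are simple and lie among the paired $\lambda_l$;
\item the residue of $R$ at $\lambda_l$ is $\lambda_l^2b_lu_lv_l$ for $1\le l\le p$.
\end{itemize}
For $\star=\top$, the symmetry gives the same residue formula at $\lambda_{l'}$. So $\delta(\lambda^{-e}R)=C_e$, and \eqref{growth} forces $(z,b)\in\mathcal Z$.

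Conversely, the right side of \eqref{RB} is a polynomial function of $(z,b)$. For $(z,b)\in\mathcal Z$ it has the required residues, and it satisfies \eqref{growth} by \eqref{expand}. For $\star=\top$ the same is true of $\frac12(R_B+\iota R_B)$. The other matrices $R$ over $(z,b)$ differ from this one by the elements of $\cM$, or by the $\iota$-fixed elements of $\cM$ if $\star=\top$. So $\mathcal F$ is the product of $\mathcal Z$ and a complex vector space. By Lemma~\ref{lem:irr} it is irreducible. It projects onto $\C^{2np}$, since one may take $b=0$ and $R=0$.

Let $\chi=\prod_{l\text{ paired}}(\lambda-\lambda_l)$. The residues of $R$ have rank at most one, so $\psi=\chi\det(\Lambda^{-1}R)$ is a polynomial in $\lambda$. Its coefficients are polynomial functions on $\mathcal F$, because $\psi=\det(\chi\Lambda^{-1}R)/\chi^{n-1}$ and $\chi$ is fixed. With $L$ defined from $R$ as in the proof of Theorem~\ref{thm:main}, put
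\[
\Theta(R)=\det L\cdot\prod_{l=1}^k\psi(\lambda_l).
\]

\emph{Step 6: $\Theta$ is not identically zero on $\mathcal F$.}
Take $\pi$, $k_i$, $\gamma_i$ from Lemma~\ref{lem:comb}. Factor $\chi=\prod\chi_i$ into monic polynomials with $\deg\chi_i=k_i$. If $\star=\top$, do this so that the roots of $\chi_{\pi(i)}$ are the reciprocals of those of $\chi_i$. Let the only nonzero entries of $R$ be
\[
R_{i,\pi(i)}=\lambda^{\nu_i}\psi_i/\chi_i,\qquad\deg\psi_i=\gamma_i,
\]
with $\psi_i$ chosen as follows. If $\star=*$, take any $\psi_i$ that vanishes at no $\lambda_l$. If $\star=\top$ and $i<\pi(i)$, take $\psi_i=(\lambda+1)^{\gamma_i}$. Then $R=\iota R$ determines $\psi_{\pi(i)}$ as a nonzero constant multiple of $\psi_i$. If $\star=\top$ and $i=\pi(i)$, take $\psi_i=(\lambda+1)^{\gamma_i}$ for $\epsilon=1$, and $\psi_i=(\lambda-1)(\lambda+1)^{\gamma_i-1}$ for $\epsilon=-1$.

This $R$ satisfies \eqref{growth}, is fixed by $\iota$ if $\star=\top$, and has residues of rank one. So it occurs in $\mathcal F$. Its matrix $L$ has exactly one nonzero entry in each row and column, and $\psi=\pm\prod\psi_i$. Hence $\Theta(R)\ne0$.

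\emph{Step 7: conclusion.}
By irreducibility, $\{\Theta\ne0\}$ is dense in $\mathcal F$. Its projection to $\C^{2np}$ is dense and constructible, so it contains a nonempty Zariski open set. For generic $Y$, therefore, $\Theta$ is not identically zero on the fibre over $z(Y)$.

By Lemma~\ref{lem:param}(b), the matrices $R$ in this fibre are the $\iota$-fixed elements of $\cR$ if $\star=\top$, and all elements of $\cR$ if $\star=*$. In the second case $\iota$ is a conjugate-linear involution of $\cR$, so its fixed set is Zariski dense. In both cases we find $R=\iota R\in\cR$ with $\Theta(R)\ne0$. Then $P=D^{\sharp}RD$ is a regular solution, and for some $c\ne0$,
\[
\det P=\det(D^{\sharp}\Lambda)\,\frac{\psi}{\chi}\,\det D
=c\,\psi(\lambda)\prod_{l=1}^k(\lambda-\lambda_l)\prod_{l\text{ not paired}}(\lambda-1/\lambda_l^{\star}).
\]
Every $\lambda_l$ is a simple root of this polynomial.
\end{proof}

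\begin{Corollary}\label{cor}
In Theorem~\ref{thm:generic}, suppose that $\{\lambda_1,\dots,\lambda_k\}$ is closed under $\lambda\mapsto1/\lambda^{\star}$. For generic $X$, a regular solution exists if and only if $\eta<k$. For odd $d$ this means $(2n-1)k<(d+1)n^2$. For $d=2$ it means
\[
k<\begin{cases}
n+\frac12+\sqrt{n+\frac14},&\star=*,\\
n+1+\sqrt{n+1},&\star=\top,\ \epsilon=1,\\
n+\sqrt n,&\star=\top,\ \epsilon=-1 .
\end{cases}
\]
\end{Corollary}

\begin{proof}
Here $k_0=k$, so \eqref{c2} reads $\eta<k$. Condition \eqref{c1} can fail only if $\kappa=2$ and $k=dn$, since $k$ and $dn$ are both even when $\kappa=2$. In that case $\eta=(d-1)n^2+n\ge dn$, so \eqref{c2} fails too. The explicit bounds follow from \eqref{eta}. In particular, for $d=2$ and $\sigma=k-n>0$, the condition is $\sigma^2-(1+\tau)\sigma<n$.
\end{proof}

For $d=2$ and $k\le2n-2$, the balanced indices satisfy $\nu_{n-1},\nu_n\le1$, so \eqref{allsol} gives nonzero solutions already with $B=0$. Nonzero solutions thus exist far beyond the threshold. For data as in Corollary~\ref{cor}, however, no construction can make them regular once $k$ passes the threshold near $n+\sqrt n$.

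\section{Examples}\label{sec:ex}

In the first two examples $d=2$ and $T=\diag(2,\frac12,3,\frac13)$. All values are exact.

\medskip
\textbf{Example 1.}\quad Take the $\top$-palindromic class with $n=2$ and $X=\bsmat1&0&1&1\\0&1&1&-1\esmat$. With $J=\bsmat0&1\\-1&0\esmat$, the space $\B$ is spanned by the nonsingular matrix $\diag(J,2J)$. So a regular solution exists by Theorem~\ref{thm:quad}(c). One such solution is
\[
P(\lambda)=\lambda^2\begin{bmatrix}8&2\\7&-8\end{bmatrix}
+\lambda\begin{bmatrix}-20&-15\\-15&20\end{bmatrix}
+\begin{bmatrix}8&7\\2&-8\end{bmatrix}.
\]

\textbf{Example 2.}\quad Take the $\top$-anti-palindromic class with $X=[\be_1\ \be_1\ \be_2\ \be_3]\in\C^{n\times4}$. Here $N=(1,-1,0,0)^{\top}$, and $\B$ is spanned by $\diag\big(0_{2\times2},\bsmat0&1\\1&0\esmat\big)$. This matrix is singular, so for no $n$ is there a solution satisfying the assumptions of \cite{CQ}. Theorem~\ref{thm:quad}(b) shows that there is no regular solution for $n=3$, and that there is one for every $n\ge4$. For $n=4$ one may take the nonzero entries
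\begin{gather*}
P_{14}=-P_{41}=2\lambda^2-5\lambda+2,\\
P_{32}=(\lambda-3)(\lambda-5),\qquad P_{23}=-(1-3\lambda)(1-5\lambda).
\end{gather*}

\textbf{Example 3.}\quad The table lists the largest $k$ allowed by Corollary~\ref{cor}. For $\star=\top$ the number $k$ is even.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$(d,n)$&$(2,2)$&$(2,10)$&$(2,100)$&$(3,10)$&$(4,10)$&$(10,2)$\\
\midrule
$*$-(anti)-palindromic&3&13&110&21&24&14\\
$\top$-palindromic&4&14&110&20&24&14\\
$\top$-anti-palindromic&2&12&108&20&24&12\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:con}

For palindromic systems of any degree, regular solvability with prescribed eigenpairs is governed by one matrix in the linear space $\B$, through rank inequalities and, in one class, a parity condition. For quadratics with nonderogatory $T$ this becomes a direct test. For distinct eigenvalues (other than $\pm1$ if $\star=\top$) and generic eigenvectors, it becomes an explicit condition on $n$, $d$, $k$ and $k_0$. Repeated eigenvalues, and the eigenvalues $\pm1$ for $\star=\top$, are covered by Theorem~\ref{thm:main}, but we have not derived a closed-form generic threshold for them.

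\begin{thebibliography}{99}

\bibitem{AT} M. Al-Ammari and F. Tisseur, Standard triples of structured matrix polynomials, \emph{Linear Algebra Appl.} 437 (2012), 817--834.

\bibitem{BGR} J. A. Ball, I. Gohberg and L. Rodman, \emph{Interpolation of Rational Matrix Functions}, Birkh\"auser, 1990.

\bibitem{BM} L. Batzke and C. Mehl, On the inverse eigenvalue problem for $T$-alternating and $T$-palindromic matrix polynomials, \emph{Linear Algebra Appl.} 452 (2014), 172--191.

\bibitem{CKLX} Y.-F. Cai, Y.-C. Kuo, W.-W. Lin and S.-F. Xu, Solutions to a quadratic inverse eigenvalue problem, \emph{Linear Algebra Appl.} 430 (2009), 1590--1606.

\bibitem{CQ} Y. Cai and J. Qian, On some inverse eigenvalue problems of quadratic palindromic systems, arXiv:1606.03840, 2016.

\bibitem{Chev} C. Chevalley, \emph{The Algebraic Theory of Spinors}, Columbia University Press, 1954.

\bibitem{CX} M. T. Chu and S.-F. Xu, Spectral decomposition of real symmetric quadratic $\lambda$-matrices and its applications, \emph{Math. Comp.} 78 (2009), 293--313.

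\bibitem{DDMP} F. De Ter\'an, F. M. Dopico, D. S. Mackey and V. Perovi\'c, Quadratic realizability of palindromic matrix polynomials, \emph{Linear Algebra Appl.} 567 (2019), 202--262.

\bibitem{Fuh} P. A. Fuhrmann, Algebraic system theory: an analyst's point of view, \emph{J. Franklin Inst.} 301 (1976), 521--540.

\bibitem{HL} D. J. Hartfiel and R. Loewy, A determinantal version of the Frobenius--K\"onig theorem, \emph{Linear Multilinear Algebra} 16 (1984), 155--165.

\bibitem{Kai} T. Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\bibitem{MMMM} D. S. Mackey, N. Mackey, C. Mehl and V. Mehrmann, Structured polynomial eigenvalue problems: good vibrations from good linearizations, \emph{SIAM J. Matrix Anal. Appl.} 28 (2006), 1029--1051.

\bibitem{MS} G. Marsaglia and G. P. H. Styan, Equalities and inequalities for ranks of matrices, \emph{Linear Multilinear Algebra} 2 (1974), 269--292.

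\bibitem{RK} S. Rakshit and S. R. Khare, Solution of the linearly structured partial polynomial inverse eigenvalue problem, arXiv:1904.10339, 2019.

\bibitem{ZCLL} K. Zhao, L. Cheng, A. Liao and S. Li, On inverse eigenvalue problems of quadratic palindromic systems with partially prescribed eigenstructure, \emph{Taiwanese J. Math.} 23 (2019).

\bibitem{ZWM} K. Zhao, X. Wang and X. Ma, A new approach for the model updating of $(\star,\epsilon)$-palindromic systems with no spill-over, arXiv:2605.00328, 2026.

\end{thebibliography}

\end{document}
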